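\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ci}{\perp}
\newcommand{\nci}{\not\perp}
\newcommand{\ap}{\parallel}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}

\title{No Effective Criterion Reads All the Dependencies\\ from Covariance Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pe\~na gave a criterion for reading dependencies from the covariance graph $G$ of a WTC graphoid, that is, a distribution satisfying the graphoid properties, weak transitivity and composition. His criterion is complete relative to nine derivation rules, and he asked whether a stricter form of completeness can be attained. We prove that no sound algorithm reads all the dependencies shared by the WTC graphoids with covariance graph $G$. These dependencies are not even recursively enumerable, so no effective system of rules captures them. This remains true for strictly positive discrete distributions, and when the concentration graph is also known. We also give a sound polynomial-time criterion that reads strictly more than Pe\~na's, and we show that strict completeness becomes attainable once weak transitivity is dropped.

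\medskip\noindent\emph{Keywords:} covariance graphs, weak transitivity, undecidability.
\end{abstract}

\section{Introduction}

In the covariance graph $G$ of a probability distribution, an edge records that two random variables are marginally dependent, and a missing edge records that they are not. The conditional independencies that follow from the missing edges are well understood \cite{BR,Kau}. Since the distribution need not be faithful to $G$, it is a separate problem to find the conditional dependencies that follow from the edges present. Pe\~na \cite{Pena} studied it for distributions that satisfy the graphoid properties, weak transitivity and composition (WTC graphoids). His \emph{single path criterion} declares $X$ and $Y$ dependent given $Z$ when some $x\in X$ and $y\in Y$ are joined by exactly one path with inner nodes in $Z$. He proved that it reads precisely the dependencies derivable from $G$ by nine contrapositive forms of the WTC properties \cite[Theorems 5.1 and 5.2]{Pena}. He also showed that it misses dependencies that hold in every WTC graphoid with covariance graph $G$, and that using the concentration graph as well does not repair this \cite[Examples 5.1 and 5.2]{Pena}. He left open whether a similar criterion can be complete in a stricter sense.

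In this paper we show that no criterion can read all of these shared dependencies. From a Turing machine we compute a graph $G$ and sets $X,Y,Z$ with the following property. If the machine runs forever, then $X$ and $Y$ are dependent given $Z$ in every WTC graphoid with covariance graph $G$, whatever its sample spaces. If the machine halts, then they are independent given $Z$ in some strictly positive discrete WTC graphoid with covariance graph $G$. Hence the gap that Pe\~na observed persists for every sound effective replacement of his nine rules. In fact, from any such replacement one can compute a shared dependence that it misses. Two short positive results complement this one. The single path criterion can be strictly strengthened within polynomial time, and for compositional graphoids there is a simple criterion that reads all the shared dependencies.

Criteria that are complete relative to derivation rules also exist for concentration graphs \cite{Bou,PNBT}. In the Gaussian case, algebraic methods have been used to study the consequences of a pair of covariance and concentration graphs \cite{BKKR}, and of a directed acyclic graph with one additional independence \cite{DHHM}. Gaussian implication problems are decidable, although they can be hard \cite{Boe}. The closest earlier results to ours are those of Li \cite{Li22} and of K\"uhne and Yashfe \cite{KY}, who proved that conditional independence implication is undecidable for discrete variables. Li \cite{Li24} extended this to premises given by two Bayesian networks, and a reduction from non-halting has recently been given for linear information inequalities \cite{Bag}. These results do not answer Pe\~na's question. The constructions in \cite{KY,Li22,Li24} rely on functional dependencies, such as three pairwise independent variables each determined by the other two, and composition forbids such a triple. Moreover, our only premises are marginal statements and one conditional independence. The main work below is to build counterexamples that satisfy composition and weak transitivity for \emph{all} sets of variables. We do so by determining their independence models exactly.

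Several of our tools are classical. Machines are encoded in rewriting systems after Post \cite{Post}, and we use the residual automaton of a language \cite{Ner}. Halperin's theorem on products of projections \cite{Hal} turns an endless computation into an independence, in the spirit of Studen\'y's cyclic implications \cite{Stu}. The strengthened criterion adapts the positive semidefinite zero forcing rule of Barioli et al.\ \cite{Bar}.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:stack} encodes machines in what we call stack systems, and Section \ref{sec:wtc} turns these into WTC graphoids. Section \ref{sec:dep} contains the results on reading dependencies, the main one being Theorem \ref{thm:main}. Section \ref{sec:disc} discusses their scope.

\section{Preliminaries}\label{sec:pre}

Let $V$ be a finite set of nodes and let $p$ be the distribution of $(U_v)_{v\in V}$, with arbitrary sample spaces. Juxtaposed sets or nodes denote a union, which is evaluated before any set difference. For disjoint $I,J,K\subseteq V$, we write $I\ci J\mid K$ if $U_I$ and $U_J$ are independent given $U_K$, adding the subscript $p$ when needed. Every distribution satisfies symmetry and the equivalence
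\[
I\ci JJ'\mid K \iff I\ci J\mid KJ' \text{ and } I\ci J'\mid K,
\]
which comprises decomposition, weak union and contraction. A \emph{graphoid} also satisfies the first property below, a \emph{compositional graphoid} the first two, and a \emph{WTC graphoid} all three.
\begin{itemize}
\item Intersection: $I\ci J\mid KJ'$ and $I\ci J'\mid KJ$ imply $I\ci JJ'\mid K$.
\item Composition: $I\ci J\mid K$ and $I\ci J'\mid K$ imply $I\ci JJ'\mid K$.
\item Weak transitivity: for a node $c$, $I\ci J\mid K$ and $I\ci J\mid Kc$ imply $I\ci c\mid K$ or $J\ci c\mid K$.
\end{itemize}
The \emph{covariance graph} of $p$ has an edge $s-t$ iff $s\nci t$. The \emph{concentration graph} has an edge $s-t$ iff $s\nci t\mid V\setminus st$. Under composition, two sets with no edge between them in the covariance graph are marginally independent.

A \emph{query} $(G,X,Y,Z)$ consists of an undirected graph and three disjoint sets of its nodes. It is \emph{shared} by a class $\mathcal C$ of distributions if $X\nci_p Y\mid Z$ for every $p\in\mathcal C$ with covariance graph $G$. A \emph{criterion} is a set of queries. It is \emph{sound} for $\mathcal C$ if it contains only shared queries, \emph{strictly complete} if it contains all of them, and \emph{effective} if it is recursively enumerable. Every graph is the covariance graph of a WTC graphoid that is faithful to it \cite[Theorems 4.1 and 4.2]{Pena}, so for WTC graphoids no query is shared vacuously.

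We call a distribution \emph{positive} if its sample spaces are finite and all its joint states have positive probability. Variables with a single state are allowed. Positive distributions are graphoids \cite{Lau}. In the \emph{product} $p\otimes p'$, each node carries a pair of variables, taken from independent draws of $p$ and $p'$. An independence holds in $p\otimes p'$ iff it holds in both factors.

Let $P_S$ denote conditional expectation given $U_S$, which is an orthogonal projection of $L^2(p)$. Then $s\ci t\mid K$ iff $P_{Ks}P_t=P_KP_t$. In particular,
\begin{equation}\label{eq:markov}
s\ci t\mid k \quad\Longrightarrow\quad P_sP_kP_t=P_sP_t .
\end{equation}
Halperin's theorem \cite{Hal} states that, for orthogonal projections $P_1,\dots,P_m$ of a Hilbert space, $(P_1\cdots P_m)^n$ converges strongly to the projection onto the intersection of their ranges.

Let $r$ be a positive distribution on a set $W$, and let $g$ be a real function of $U_W$. To \emph{attach a node $w$ with bias $g$} is to add a variable $U_w\in\{-1,1\}$ with $E[U_w\mid U_W]=\delta g$, where $\delta>0$ is so small that $|\delta g|<1$. The result is positive, and $w\ci J\mid K$ iff $P_{JK}g=P_Kg$. Two nodes attached together are taken to be independent given $U_W$.

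\section{Stack Systems}\label{sec:stack}

By (\ref{eq:markov}), an independence $s\ci t\mid k$ acts as a rewriting rule on products of projections. In this section we simulate machines with rules that overlap very little, which will later let us control all their consequences.

\begin{definition}
A \emph{stack system} is a finite set $Z$, split into a left side and a right side, together with two sets for each $k\in Z$: a set $A_k$ of nodes on the side opposite to $k$, and a set $B_k$ of nodes on the side of $k$. We say that $k$ \emph{rests on} $b$ if $b\in B_k$. We require:
\begin{itemize}
\item[(S1)] No node rests on itself, and no two nodes rest on each other.
\item[(S2)] No node of $A_k$ rests on a node of $A_k$, and no node of $B_k$ rests on a node of $B_k$.
\end{itemize}
We put $F_k=\{k\}\cup A_k\cup B_k$.
\end{definition}

For $a\in A_k$ and $b\in B_k$ we form the \emph{triangle} $(a,k,b)$ if $k$ is a right node, and the triangle $(b,k,a)$ if $k$ is a left node. The \emph{arcs} of a triangle $(s,k,t)$ are $(s,k)$, $(k,t)$ and $(s,t)$. Arcs between the sides point from left to right. Together with (S1), this shows that no pair of nodes is an arc in both directions.

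A \emph{word} is a finite sequence of nodes. A \emph{move} replaces a factor $s\,k\,t$ by $s\,t$, or conversely, where $(s,k,t)$ is a triangle. Two words are \emph{equivalent} if moves lead from one to the other. The system is \emph{bounded} if each arc, viewed as a word, is equivalent to only finitely many words.

An arc within one side admits no move. A word equivalent to an arc between the sides consists of a left pile and a right pile. Their bottoms are the two ends of the word and never change, and every other node rests on the one below it. A move adds or removes a node $k$ at the top of one pile. It is allowed iff the node below $k$ is in $B_k$ and the top of the other pile is in $A_k$.

\begin{lemma}\label{lem:machine}
From a Turing machine $M$ one can compute a stack system with nodes $\lambda_0,\lambda_1,\lambda_2,\rho$ such that $(\lambda_0,\lambda_1,\rho)$ is a triangle and the following hold.
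\begin{itemize}
\item[(i)] If $M$ halts on the empty input, then the system is bounded.
\item[(ii)] Otherwise, for every $n$, the word $\lambda_1\rho$ is equivalent to a word that begins with $(\lambda_1\lambda_2\lambda_0)^n$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{A two-stack machine.} We use deterministic machines with stacks $\sL$ and $\sR$ and two kinds of states. A push state has one instruction, which pushes a given symbol on a given stack. A pop state refers to one stack and has at most one instruction for each top symbol. That instruction removes the symbol and leads to a push state. The machine halts when no instruction applies. It starts in a state $\theta_0$ with one symbol $\#$ on $\sL$ and with $\sR$ empty.

Such a machine simulates $M$ as follows. It first pushes a second $\#$ on $\sL$ and an end marker on $\sR$. It keeps the tape to the left of the head on $\sL$ and the rest on $\sR$. When the simulated head meets $\#$ or the end marker, that symbol is pushed back and a blank is supplied. After each step of $M$, the machine marks the top of $\sR$, transfers symbols from $\sL$ to $\sR$ until it pops a $\#$, pushes two copies of $\#$, transfers the symbols back and removes the mark. Thus it never pops the initial $\#$, and it halts iff $M$ does. If it does not halt, the block of symbols $\#$ at the bottom of $\sL$ grows without bound. By enlarging the state set, we assume that each state $\theta$ records the stack heights modulo $3$, written $h_\sL(\theta)$ and $h_\sR(\theta)$. We consider only configurations that agree with this record.

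Suppose that the run halts, and consider the configurations that can be reached from the initial one by forward and backward steps. By determinism, all of them lead to the same halting configuration. Since each pop is followed by a push, none of them holds more symbols than that one. So they are finitely many.

\emph{The system.} Let $d\in\{\sL,\sR\}$, and let $\bar d$ be the other side. For each symbol $\sigma$ and each $i\in\mathbb Z_3$, side $d$ has a \emph{cell} $(d,\sigma,i)$ of level $i$. There is one extra right cell $\beta$ of level $0$. Let $C_{d,i}$ be the set of cells of level $i$ on side $d$, and put $\lambda_i=(\sL,\#,i)$. The \emph{controls} are a node $(d,\theta)$ on side $d$ for each state $\theta$, a node $e$ on side $\bar d$ for each instruction $e$ acting on stack $d$, and one extra left node $\varepsilon$. Finally, there is a right node $\rho$.

If $e$ pushes or pops $\sigma$ on stack $d$, let $e^+$ be that of its two states in which the stack is higher, and let $e^-$ be the other. The \emph{cell of $e$} is $(d,\sigma,h_d(e^+))$, and the cell of $\varepsilon$ is $\beta$. Put
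\[
B_{(d,\sigma,i)}=C_{d,i-1},\qquad B_{(d,\theta)}=C_{d,h_d(\theta)},\qquad B_e=C_{\bar d,h_{\bar d}(e^+)},
\]
and $B_\varepsilon=\{\lambda_1\}$, $B_\beta=\{\rho\}$, $B_\rho=\emptyset$. We symmetrically \emph{link} $(\sL,\theta)$ with $(\sR,\theta)$, each $e$ with $(d,e^+)$ and $(d,e^-)$, and $\varepsilon$ with $(\sR,\theta_0)$. For a control $k$, let $A_k$ consist of the controls linked with it. For a cell $k$, let $A_k$ consist of the controls whose cell it is. Add $\rho$ to $A_\varepsilon$ and to $A_{\lambda_1}$, and put $A_\rho=\emptyset$. Nothing rests on a control, only $\beta$ rests on $\rho$, and a cell rests on another cell only if its level is one higher. Hence (S1) and (S2) hold. Moreover, $(\lambda_0,\lambda_1,\rho)$ is a triangle.

\emph{Proof of (ii).} Fix $\mu\in C_{\sL,0}$. For a configuration $(\theta,l,r)$, replace the $j$th symbol from the bottom of each stack by its cell of level $j \bmod 3$. Let $\hat l$ list the left cells upwards and $\hat r$ the right cells downwards. Encode the configuration as $\mu\,\hat l\,(\sL,\theta)(\sR,\theta)\,\hat r\,\beta\rho$. From $\mu\rho$ we reach the code of the initial configuration by adding $\lambda_1$, $\varepsilon$, $\beta$ and $(\sR,\theta_0)$, removing $\varepsilon$, and adding $(\sL,\theta_0)$. An instruction $e$ on stack $d$ that leads from $\theta$ to $\theta'$ takes seven moves: remove $(\bar d,\theta)$, add $e$, remove $(d,\theta)$, add or remove the cell of $e$, add $(d,\theta')$, remove $e$, and add $(\bar d,\theta')$. The run never removes the first $\lambda_1$, so all moves after the first remain valid when $\mu$ is omitted. This proves (ii).

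\emph{Proof of (i).} Consider an arc between the sides that contains a control $j$. The pile of $j$ cannot grow. The other pile can receive only controls and at most one particular cell, so it never has more than three nodes. The remaining arcs between the sides are $(\lambda_1,\rho)$ and the arcs $(\mu,\rho)$ with $\mu\in C_{\sL,0}$. Prefixing $\mu$ embeds the equivalence class of $\lambda_1\rho$ in that of $\mu\rho$, so it suffices to treat the latter.

The controls that \emph{belong to} $\theta$ are $(\sL,\theta)$, $(\sR,\theta)$, every $e$ with $\theta\in\{e^+,e^-\}$, and $\varepsilon$ if $\theta=\theta_0$. A two-pile word \emph{shows} $(\theta,l,r)$ if it is $\mu\,\hat l\,m\,\hat r\,\beta\rho$, where $m$ consists of one control or two linked controls belonging to $\theta$. In addition, if the length of $l$ is divisible by $3$, the three special words $\mu\hat l\rho$, $\mu\hat l\lambda_1\rho$ and $\mu\hat l\lambda_1\varepsilon\rho$ show $(\theta_0,l\#,\emptyset)$. We list the possible moves.
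\begin{itemize}
\item If $m$ has two controls, a move removes one of them.
\item If $m$ is a single control $j$, it cannot be removed, because the opposite top is a cell. A linked control may be added, and it belongs to $\theta$. When $j=e$, this is so because the level of the opposite top distinguishes $e^+$ from $e^-$.
\item If $m=e$, the cell of $e$ may be added or removed. The levels force $\theta=e^-$ or $\theta=e^+$, respectively, so this performs $e$ forwards or backwards.
\item If $m=\varepsilon$ and $r$ is empty, then $\beta$ may be removed, which gives the third special word. The moves from a special word lead to another of the three or restore $\beta$.
\end{itemize}
Thus each move preserves the configuration shown or changes it by one step. The word $\mu\rho$ shows the initial configuration, and each configuration is shown by finitely many words. This proves (i).
\end{proof}

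We next realize a bounded system with no unintended independencies.

\begin{lemma}\label{lem:core}
For every bounded stack system there is a positive distribution $q$ on $Z$ such that $A_k\ci_q B_k\mid k$ for all $k$, and such that $s\ci_q t\mid K$ holds iff
\begin{equation}\label{eq:core}
\text{for some $k\in K$, we have $K\subseteq F_k$, one of $s,t$ is in $A_k$, and the other is in $B_k$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the finite set of words equivalent to arcs. For a node $v$, let $\Omega_v$ be the family of nonempty sets $R=\{\gamma:\alpha\gamma\in\mathcal W\}$, where $\alpha$ ranges over the words that end in $v$. Let $\ell(R)$ be the greatest length of a word in $R$, and put $R/w=\{\gamma:w\gamma\in R\}$. If $R/w$ is nonempty, then it lies in $\Omega_w$ and $\ell(R/w)<\ell(R)$. For an arc $(v,w)$ and $\delta>0$, define an $\Omega_v\times\Omega_w$ matrix by
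\[
T_{vw}(R,R')=\begin{cases}\delta^{\ell(R)-\ell(R')}&\text{if }R'=R/w,\\ 0&\text{otherwise.}\end{cases}
\]
It is nonzero because the word $v\,w$ is in $\mathcal W$, and it tends to zero with $\delta$. For a triangle $(s,k,t)$ and $R\in\Omega_s$ we have $(R/k)/t=R/t$, since $\mathcal W$ is closed under moves. Hence $T_{sk}T_{kt}=T_{st}$.

Let $U_v$ range over $\{-1,1\}^{\Omega_v}$, and put $f_{vw}=f_{wv}=u_v^{\top}T_{vw}u_w$ for each arc $(v,w)$. Define $q_0$ by the density
\[
1+\sum_{\text{arcs }(v,w)}f_{vw}+\sum_{\text{triangles }(s,k,t)}(f_{sk}f_{kt}-f_{st})
\]
with respect to the uniform distribution. It is positive for small $\delta$. Each summand averages to zero over any one of its nodes. For the middle node of a triangle, this is the identity $T_{sk}T_{kt}=T_{st}$. So the marginal density of a set keeps exactly the summands whose nodes lie in the set. Suppose that $A_k$ and $B_k$ are nonempty. By (S2) there is no arc inside either set, and then by (S1) every triangle inside $F_k$ has middle node $k$. The density on $F_k$ is therefore
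\[
\Big(1+\sum_{a\in A_k}f_{ak}\Big)\Big(1+\sum_{b\in B_k}f_{kb}\Big).
\]
Thus $q_0$ satisfies all the statements $A_k\ci B_k\mid k$.

For $S\subseteq Z$ with $|S|\ge2$, let $q_S$ be the distribution of signs with density $1+\frac12\prod_{v\in S}u_v$. It satisfies $A_k\ci B_k\mid k$ unless $S\subseteq F_k$ and $S$ meets both $A_k$ and $B_k$. Let $q$ be the product of $q_0$ and all those $q_S$ for which this exception occurs for no $k$. Then $q$ satisfies $A_k\ci B_k\mid k$, and so (\ref{eq:core}) implies $s\ci_q t\mid K$.

Now suppose that (\ref{eq:core}) fails. If $s$ and $t$ are on the same side, then $q_{st}$ is a factor of $q$ and gives $s\nci t\mid K$. If $q_{stK}$ is a factor, it does the same. In the remaining case $stK\subseteq F_k$ for some $k$ with $A_k,B_k\neq\emptyset$, and we may assume that $s\in A_k$ and $t\in kB_k$. Then $k\notin K$, so $K=A'B'$ with $A'\subseteq A_k$ and $B'\subseteq B_k$. Assume for a contradiction that $s\ci t\mid K$ in $q_0$.

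If $t=k$, intersection with $s\ci B'\mid A'k$ gives $s\ci k\mid A'$. Since the marginal on $A_k$ is uniform, contraction gives $s\ci k$, contrary to $f_{sk}\ne0$. If $t\in B_k$, the density on $stK$ is $c+g+h+f_{st}$, where
\[
c=1+\sum_{a\in A',\,b\in B'}f_{ab},\qquad g=\sum_{b\in B'}f_{sb},\qquad h=\sum_{a\in A'}f_{at}.
\]
The independence says that $c(c+g+h+f_{st})=(c+g)(c+h)$, that is, $cf_{st}=gh$. Averaging uniformly over $u_K$ gives $f_{st}=0$, again a contradiction.
\end{proof}

\section{WTC Graphoids}\label{sec:wtc}

In this section we compress the independencies of a stack system into one covariance graph and one statement $X\ci Y\mid Z$. Add to $Z$ the sets of new nodes
\[
X=\{x_{ak}:k\in Z,\ a\in A_k\},\qquad Y=\{y_v:v\in Z\},
\]
and put $V=XYZ$. Informally, $x_{ak}$ will be a residual of $a$ given $k$, and $y_v$ a residual of $v$ given the rest of $Z$.

\begin{definition}\label{def:graph}
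In the \emph{graph $G$ of the system}, each of $X$, $Y$ and $Z$ is complete. The other edges are $y_v-v$ for $v\in Z$ and, for each $x_{ak}$, the edges $x_{ak}-y_a$, $x_{ak}-y_k$ and $x_{ak}-z$ for $z\in Z\setminus kB_k$.
\end{definition}

We now write down the independence model that we are going to realize. For $K\subseteq Z$, two distinct nodes of $V\setminus K$ are \emph{apart}, written $s\ap_K t$ or $t\ap_K s$, in exactly the following cases.
\begin{itemize}
\item[(N1)] $s,t\in Z$, and (\ref{eq:core}) holds.
\item[(N2)] $s=y_v$ and $t\in Z$, and either $v\notin Kt$, or $v\in K$ and $v\ap_{K\setminus v}t$.
\item[(N3)] $s=x_{ak}$ and $t\in YZ\setminus ak$, and $v\ap_K t$ for every $v\in ak\setminus K$.
\item[(N4)] $s=x_{ak}$ and $K\subseteq B_k$, and either $t\in kB_k$, or $t=y_v$ with $v\in B_k$.
\end{itemize}
Let $G_K$ be the graph on $V\setminus K$ whose edges are the pairs that are not apart. Then $G_\emptyset=G$. For disjoint sets, $I\ap_K J$ means that all pairs in $I\times J$ are apart. Note that $X\ap_Z Y$ by (N3).

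A positive distribution on a set $W$ with $Z\subseteq W\subseteq V$ is \emph{admissible} if $I\ci J\mid K$ whenever $K\subseteq Z$, $I,J\subseteq W\setminus K$ and $I\ap_K J$. It extends to an admissible distribution on $V$ by making the missing variables constant.

\begin{lemma}\label{lem:comb}
Let $K\subseteq Z$ and $x=x_{ak}$.
\begin{itemize}
\item[(a)] Every distribution $q$ as in Lemma \ref{lem:core} is admissible.
\item[(b)] If $K\subseteq B_k$, then no node of $kB_k\setminus K$ is apart from a node of $Z$. In that case, for $z\in Z\setminus K$, we have $x\ap_K z$ iff $z\in kB_k$.
\item[(c)] If $v\notin ak$, then $y_v\ap_K x$ iff $v\notin K$ or $v\ap_{K\setminus v}x$. That is, (N2) also describes the pair $y_v,x$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that two apart pairs in $Z$ contain the same node $s$ and satisfy (\ref{eq:core}) through distinct $j,j'\in K$. Then $j,j',s\in F_j\cap F_{j'}$. If $j$ and $j'$ are on the same side, they rest on each other, against (S1). Otherwise, say that $s$ is on the side of $j$. Then $j$ rests on $s$ and both lie in $A_{j'}$, against (S2). Hence, if $I\ap_K J$ with $I,J\subseteq Z$ nonempty, one node $j$ serves all the pairs, and $I\ci J\mid K$ follows from $A_j\ci B_j\mid j$.

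(b) If $z\in kB_k$ satisfies (\ref{eq:core}) through some $j\in K\subseteq B_k$, then $j$ rests on $z$. This contradicts (S1) if $z=k$, and (S2) otherwise. In particular $k$ is apart from no node of $Z$, so (N3) fails for all $t\in Z$ and only (N4) applies.

(c) If $v\notin K$, then (N3) holds for $t=y_v$ by (N2). If $v\in K$, each of (N3) and (N4) holds for $x,y_v,K$ iff it holds for $x,v,K\setminus v$.
\end{proof}

For the rest of the section the system is bounded, with $|Z|\ge2$.

\begin{lemma}\label{lem:edges}
For every $K\subseteq Z$ and every edge $s-t$ of $G_K$, some admissible distribution satisfies $s\nci t\mid K$.
\end{lemma}

\begin{proof}
Take $q$ from Lemma \ref{lem:core}. Any two of its variables are dependent, so each has at least two states. The distribution $q$ handles the edges within $Z$. Two nodes of $X$, or two of $Y$, are never apart, so we may make them correlated signs independent of $U_Z$. The remaining edges need three constructions. In each admissibility check, $K$ is arbitrary and $J$ is nonempty.

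\emph{1. Attaching $y=y_v$.} Let $r$ be admissible on $W$, where $W=Z$, or $W=Zx_{ak}$ with $v\notin ak$. Let $\psi$ be a function on the states of $U_v$ whose values sum to zero. Attach $y$ with bias $g=\psi(U_v)/r(U_v\mid U_{W\setminus v})$. Direct summation gives, for $S\subseteq W$,
\begin{equation}\label{eq:bias}
P_Sg=\frac{\psi(U_v)}{r(U_v\mid U_{S\setminus v})}\ \text{ if }v\in S,\qquad P_Sg=0\ \text{ if }v\notin S.
\end{equation}
Suppose that $Iy\ap_K J$. Then $v\notin J$ and $I\ci J\mid K$, so by contraction it suffices to prove $y\ci J\mid IK$. By (\ref{eq:bias}), this holds if $v\notin IK$ or if $v\ci J\mid IK\setminus v$. For $v\in I$, the latter follows by weak union. For $v\in K$, (N2) and Lemma \ref{lem:comb}(c) give $v\ap_{K\setminus v}J$, so $v\ci J\mid K\setminus v$. Contraction then gives $Iv\ci J\mid K\setminus v$, and weak union applies again. Thus the extension is admissible.

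Choose $\psi$ nowhere zero. By (\ref{eq:bias}), $y\nci v\mid K$ if $v\notin K$, because $\psi$ takes both signs. If $v\in K$, then $y\nci t\mid K$ whenever $v\nci_r t\mid K\setminus v$. With $r=q$, this handles all the edges between $Y$ and $Z$.

\emph{2. Attaching $x=x_{ak}$.} Attach $x$ to $q$ with a bias $f=f(U_a,U_k)$ such that $P_kf=0$. Suppose that $Ix\ap_K J$. If $K\not\subseteq B_k$, then (N3) gives $I\cup(ak\setminus K)\ap_K J$. The corresponding independence holds in $q$, and $x$ is independent of all the other nodes given $ak$. So $Ix\ci J\mid K$ by contraction. If $K\subseteq B_k$, then $J\subseteq kB_k$ and $I=\emptyset$ by Lemma \ref{lem:comb}(b). Since $a\ci B_k\mid k$, we have $P_{kB_k}f=P_kf=0$, so $x\ci kB_k$. Thus the extension is admissible. The same holds with $q\otimes q$ in place of $q$.

Let $x-z$ be an edge of $G_K$ with $z\in Z$. We claim that, in $q$,
\begin{equation}\label{eq:two}
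(P_{ak}-P_k)P_{Kz}\neq0\qquad\text{and}\qquad (P_{Kz}-P_K)P_{ak}\ne0 .
\end{equation}
If the first operator vanishes, then $P_{ak}P_w=P_kP_w$ for every $w\in Kz\setminus k$. Positivity excludes $w=a$, so $a\ci w\mid k$ and hence $w\in B_k$. Thus $Kz\subseteq kB_k$, which gives $x\ap_K z$ by (N3) if $k\in K$, and by (N4) otherwise. If the second operator vanishes, then similarly $z\notin ak$ and $v\ci z\mid K$ for every $v\in ak\setminus K$, which is (N3). This proves the claim.

By (\ref{eq:two}) there are functions $f_1,f_2$ of $U_{ak}$ and $h_1,h_2$ of $U_{Kz}$ such that $P_kf_1=0$, $P_Kh_2=0$ and $E[f_ih_i]\ne0$ for $i=1,2$. In $q\otimes q$, put $f=f_1\otimes f_2$ and $h=h_1\otimes h_2$. Then $P_kf=0$, $P_Kh=0$ and $E[fh]\neq0$. Hence $P_{Kz}f\neq P_Kf$, and attaching $x$ with bias $f$ gives $x\nci z\mid K$. This handles the edges between $X$ and $Z$. By Lemma \ref{lem:comb}(c), following it with construction 1 handles the edges $x_{ak}-y_v$ with $v\notin ak$.

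\emph{3. Attaching $x=x_{ak}$ and $y=y_v$ together, where $\{v,v'\}=\{a,k\}$.} Attach them to $q$ with biases $f$ and $g$ as above, subject to the condition that
\begin{equation}\label{eq:kappa}
\kappa=\sum_{u_v}\psi(u_v)f(u_a,u_k)\quad\text{does not depend on }u_{v'}.
\end{equation}
Then $P_{Z\setminus v}(fg)=\kappa$. The marginals on $Zx$ and $Zy$ are admissible, so consider $Ix\ap_K J$ with $y\in IJ$. If $K\not\subseteq B_k$, the argument of construction 2 applies, with the marginal on $Zy$ in place of $q$. If $K\subseteq B_k$, then $v\notin K$ and so $x$ and $y$ are not apart. Lemma \ref{lem:comb}(b) now gives $I=\{y\}$ and $JK\subseteq S$, where $S=kB_k\setminus v$. Since $P_Sf=P_Sg=0$ and $P_S(fg)=\kappa$, we get $xy\ci S$. Thus the extension is admissible.

Let $x-y$ be an edge of $G_K$. It suffices to choose $f$ and $\psi$ so that $\operatorname{cov}(f,g\mid U_K)$ is not identically zero. Note that $f=\phi-P_k\phi$ satisfies (\ref{eq:kappa}) for every function $\phi$ of $U_a$, because the values of $\psi$ sum to zero.

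If $v\notin K$, the covariance equals $\kappa$. As $a\nci_q k$, we can choose $\phi$ with $P_k\phi$ nonconstant. For $f=\phi-P_k\phi$, we have $\kappa=\sum\psi\phi$ if $v=a$, and $\kappa=-\sum\psi P_k\phi$ if $v=k$. In both cases some $\psi$ gives $\kappa\ne0$.

If $v\in K$, the failure of (N3) means that $v'\notin K$ and $v\nci_q v'\mid K\setminus v$. Take $\psi$ nowhere zero. By (\ref{eq:bias}), there is a function $\phi$ of $U_{v'}$ for which $\operatorname{cov}(\phi,g\mid U_K)$ is not identically zero. If $v=k$, take $f=\phi-P_k\phi$. If $v=a$, first append to $U_a$ an independent fair sign $\xi$, which changes no independence of $q$. Let $\psi$ ignore $\xi$ and take $f=\xi\phi$. Then $P_kf=0$, (\ref{eq:kappa}) holds with $\kappa=0$, and $\operatorname{cov}(f,g\mid U_K)=\xi\operatorname{cov}(\phi,g\mid U_K)$.
\end{proof}

Products of admissible distributions are admissible, and there are only finitely many independence statements on $V$. We may therefore fix an admissible $p$ on $V$ each of whose independencies holds in \emph{every} admissible distribution on $V$. By Lemma \ref{lem:edges},
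\begin{equation}\label{eq:exact}
s\ci_p t\mid K\iff s\ap_K t\qquad(K\subseteq Z).
\end{equation}
The next lemma determines the rest of the independence model of $p$.

\begin{lemma}\label{lem:paths}
Let $K\subseteq Z$ and $W\subseteq XY$. Then $I\ci_p J\mid KW$ iff $G_K$ has no path from $I$ to $J$ with all its inner nodes in $W$.
\end{lemma}

\begin{proof}
Suppose that there is no such path. Let $W'$ be the set of nodes of $W$ that can be reached from $I$ through $W$. Then $IW'\ap_K J(W\setminus W')$, and weak union gives the independence.

For the converse, a node $w\in XY$ never occurs in a conditioning set in the definition of admissibility. So admissibility is preserved if we replace $U_w$ by a constant, or by a sign whose bias is a function of $U_w$. By the choice of $p$, the first replacement shows that, for any conditioning set $L\subseteq V\setminus stw$,
\begin{equation}\label{eq:e1}
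s\nci_p t\mid L\quad\Longrightarrow\quad s\nci_p t\mid Lw .
\end{equation}
We claim that the second gives, for $s\neq t$,
\begin{equation}\label{eq:e2}
s\nci_p w\mid L\ \text{ and }\ t\nci_p w\mid L\quad\Longrightarrow\quad s\nci_p t\mid Lw .
\end{equation}
Indeed, there are a state $l$ of $U_L$ and a function $\phi$ of $U_w$ such that $E[\phi\mid l]=0$ and $\Phi(u_s)=E[\phi\mid u_s,l]$ is not identically zero. Choose $l'$, $\phi'$ and $\Phi'(u_t)$ in the same way for $t$. In $p\otimes p$, replace $U_w$ by a sign with bias $\phi\otimes\phi'$. Given $U_L=(l,l')$ and the sign $+1$, the first component of $U_s$ and the second component of $U_t$ have the law
\[
p(u_s\mid l)\,p(u_t\mid l')\,\big(1+\delta\,\Phi(u_s)\Phi'(u_t)\big).
\]
Its marginals are $p(u_s\mid l)$ and $p(u_t\mid l')$, and it is not their product. This proves (\ref{eq:e2}).

Now let $s,w_1,\dots,w_m,t$ be a path in $G_K$ with $s\in I$, $t\in J$ and all $w_i\in W$. Induction along the path with (\ref{eq:exact}), (\ref{eq:e1}) and (\ref{eq:e2}) gives $s\nci_p t\mid Kw_1\cdots w_m$. Then $s\nci_p t\mid KW$ by (\ref{eq:e1}), and so $I\nci_p J\mid KW$.
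\end{proof}

\begin{lemma}\label{lem:wt}
Let $K\subseteq Z$ and $c\in Z\setminus K$. If $s\ap_K t$ and $s\ap_{Kc}t$, then $s\ap_K c$ or $t\ap_K c$.
\end{lemma}

\begin{proof}
We go through the types of pairs. Each case uses only the earlier ones.

\emph{Case 1: $s,t\in Z$.} Let (\ref{eq:core}) hold through $k$ for $K$ and through $k'$ for $Kc$, with $s\in A_k$ and $t\in B_k$. If $k\ne k'$, then $k$ and $t$ are nodes of $F_{k'}\setminus k'$ on the same side and $k$ rests on $t$, against (S2). So $k=k'$ and $c\in A_kB_k$. Hence $c$ is apart from $t$ or from $s$.

\emph{Case 2: $s=y_v$ and $t\in Z$.} If $v\notin Kc$, then $s\ap_K c$. If $v=c$, then $s\ap_{Kc}t$ says that $c\ap_K t$. If $v\in K$, put $K'=K\setminus v$. Then $v\ap_{K'}t$ and $v\ap_{K'c}t$, so Case 1 gives $v\ap_{K'}c$ or $t\ap_{K'}c$. The first alternative is $s\ap_K c$. The second gives $t\ci_p vc\mid K'$ by admissibility, and hence $t\ap_K c$ by weak union and (\ref{eq:exact}).

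\emph{Case 3: $s=x_{ak}$, and both premises hold by (N3).} If $c\in ak$, then $c\ap_K t$. Otherwise, apply Case 1 or 2 to $t$ and each $v\in ak\setminus K$. Either $t\ap_K c$, or all these $v$ are apart from $c$, in which case $s\ap_K c$ by (N3).

\emph{Case 4: $s=x_{ak}$, $t\in Z$, and some premise holds by (N4).} Then $K\subseteq B_k$, and $t\in kB_k$ by Lemma \ref{lem:comb}(b). If $c\notin kB_k$, the second premise must hold by (N3), so $t\in B_k$ and $k\ap_{Kc}t$. This is impossible for two nodes on the same side. So $c\in kB_k$, and $s\ap_K c$ by (N4).

\emph{Case 5: $s=y_v$, $t=x_{ak}$, and some premise holds by (N4).} Then $v\notin ak$. By Lemma \ref{lem:comb}(c), the argument of Case 2 applies, with Cases 3 and 4 in place of Case 1.
\end{proof}

\begin{theorem}\label{thm:real}
For every bounded stack system with $|Z|\geq 2$, there is a positive WTC graphoid whose covariance graph is the graph $G$ of the system and which satisfies $X\ci Y\mid Z$.
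\end{theorem}

\begin{proof}
Take $p$ as above. Its covariance graph is $G$ by (\ref{eq:exact}), and $X\ci Y\mid Z$ holds by admissibility. It is a graphoid because it is positive, and it satisfies composition by Lemma \ref{lem:paths}.

Suppose that weak transitivity fails. By composition, it fails for single nodes. So there are $s,t,c$ and $L=KW$, with $K\subseteq Z$ and $W\subseteq XY$, such that
\[
s\ci t\mid L,\qquad s\ci t\mid Lc,\qquad s\nci c\mid L,\qquad t\nci c\mid L .
\]
By Lemma \ref{lem:paths}, $G_K$ has paths from $s$ to $c$ and from $t$ to $c$ with inner nodes in $W$. Choose them as short as possible. If $c\in XY$, they connect $s$ and $t$ through $Wc$, which contradicts $s\ci t\mid Lc$.

So $c\in Z$. Let $s'$ and $t'$ be the nodes that precede $c$ on the two paths. Since $s\ci t\mid L$, they are distinct and $s'\ap_K t'$. By Lemma \ref{lem:wt}, they are adjacent in $G_{Kc}$. By minimality, every edge $w-w'$ of the subpaths from $s$ to $s'$ and from $t$ to $t'$ has an endpoint, say $w$, with $w\ci c\mid K$. As $w\nci w'\mid K$, contraction gives $w\nci w'\mid Kc$, so the edge is also in $G_{Kc}$. Hence $G_{Kc}$ connects $s$ and $t$ through $W$, which again contradicts $s\ci t\mid Lc$.
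\end{proof}

\section{Reading Dependencies}\label{sec:dep}

We first strengthen the single path criterion. The argument that justifies the stronger criterion will also recover a stack system from its graph.

\begin{definition}
Given a query $(G,X,Y,Z)$ and $x\in X$, start from $S=xZ$ and apply the following operations as long as $x\in S$.
\begin{itemize}
\item[(P1)] Replace $S$ by the connected component of $x$ in the subgraph induced by $S$.
\item[(P2)] If a node of $YZ\setminus S$ has exactly one neighbor in $S$, delete that neighbor from $S$.
\end{itemize}
The \emph{pruning criterion} reads the query if some $x\in X$ can be deleted in this way, possibly after exchanging $X$ and $Y$.
\end{definition}

\begin{lemma}\label{lem:prune}
Let $G$ be the covariance graph of a WTC graphoid in which $X\ci Y\mid Z$. Then $x$ is never deleted, and every set $S$ obtained satisfies $x\ci (YZ\setminus S)\mid (S\setminus x)$.
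\end{lemma}

\begin{proof}
The independence holds initially. If (P1) replaces $S$ by $S'$, then $S'\ci S\setminus S'$, so $x\ci (S\setminus S')\mid(S'\setminus x)$. Contraction gives the claim for $S'$.

In (P2), let $v$ be the only neighbor of $w$ in $S$. As $w\ci S\setminus v$ and $w\nci v$, contraction gives $w\nci v\mid S'$ for every $S'\subseteq S\setminus v$. Since $w\ci x\mid S\setminus x$, it follows that $v\ne x$. Put $S'=S\setminus xv$. Then $x\ci w\mid S'$ and $x\ci w\mid S'v$, so weak transitivity yields $x\ci v\mid S'$. Contraction gives the claim for $S\setminus v$.
\end{proof}

\begin{theorem}\label{thm:prune}
The pruning criterion is sound for WTC graphoids, can be checked in polynomial time, and reads every query that the single path criterion reads.
\end{theorem}

\begin{proof}
Soundness is Lemma \ref{lem:prune}. If $S^*$ contains $x$ and neither operation changes it, then neither operation can delete a node of $S^*$ from a superset of $S^*$. So the order of the operations does not affect the outcome, and they can be applied greedily.

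Let $x=v_0,\dots,v_m=y$ be the only path from $x\in X$ to $y\in Y$ with inner nodes in $Z$. Suppose that $S$ is connected and contains $v_0,\dots,v_{i-1}$ but none of $v_i,\dots,v_m$. This holds with $i=m$ after one use of (P1). A neighbor of $v_i$ in $S$ other than $v_{i-1}$ would give a second path. So (P2) deletes $v_{i-1}$ and, if $i>1$, (P1) restores the hypothesis for $i-1$. Eventually $x$ is deleted.
\end{proof}

\begin{example}
The inclusion is strict. Following the idea of \cite[Example 5.1]{Pena}, let $G$ consist of three mutually adjacent nodes $x,b,c$ and two further edges $b-y$ and $c-y'$. Take $X=x$, $Y=yy'$ and $Z=bc$. Two paths join $x$ to each node of $Y$, so the single path criterion does not apply. Pruning deletes $b$, then $c$, and then $x$.
\end{example}

We now prove the main result, which shows that no such strengthening can be the last one.

\begin{theorem}\label{thm:main}
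From a Turing machine $M$ one can compute a query $(G,X,Y,Z)$ with the following properties.
\begin{itemize}
\item[(i)] If $M$ halts on the empty input, then some positive WTC graphoid with covariance graph $G$ satisfies $X\ci Y\mid Z$.
\item[(ii)] Otherwise, every WTC graphoid with covariance graph $G$ satisfies $X\nci Y\mid Z$.
\end{itemize}
Consequently, if $\mathcal C$ is any class of WTC graphoids that contains the positive ones, then the set of queries shared by $\mathcal C$ is not recursively enumerable. In particular, no effective criterion is sound and strictly complete for $\mathcal C$.
\end{theorem}

\begin{proof}
Take the stack system of Lemma \ref{lem:machine} and the query of Definition \ref{def:graph}. Statement (i) follows from Lemma \ref{lem:machine}(i) and Theorem \ref{thm:real}.

For (ii), suppose that $M$ does not halt and that a WTC graphoid with covariance graph $G$ satisfies $X\ci Y\mid Z$. Let $k\in Z$, $a\in A_k$, $b\in B_k$ and $x=x_{ak}$. For $v\in Z\setminus ak$, the only neighbor of $y_v$ in $xZ$ is $v$. So (P2) prunes $xZ$ to $xak$, and Lemma \ref{lem:prune} gives $x\ci b\mid ak$. The node $x$ is adjacent to neither $k$ nor $b$, so $x\ci kb$ and hence $x\ci b\mid k$. By weak transitivity, $x\ci a\mid k$ or $a\ci b\mid k$. The first alternative and $x\ci k$ would give $x\ci a$, although $x-a$ is an edge. Thus $a\ci b\mid k$.

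By (\ref{eq:markov}), the product $P_{v_1}\cdots P_{v_m}$ now depends only on the equivalence class of the word $v_1\cdots v_m$. Put $Q=P_{\lambda_1}P_{\lambda_2}P_{\lambda_0}$. By Lemma \ref{lem:machine}(ii), for every $n$ there is a product $R_n$ of orthogonal projections such that
\[
P_{\lambda_1}P_\rho=Q^nR_n .
\]
Let $\mathcal H$ be the intersection of the ranges of $P_{\lambda_0}$, $P_{\lambda_1}$ and $P_{\lambda_2}$. Let $g$ be a bounded function of $U_\rho$, and let $f$ be orthogonal to $\mathcal H$. By Halperin's theorem,
\[
|\langle f,P_{\lambda_1}g\rangle|=|\langle (Q^*)^nf,R_ng\rangle|\le\|(Q^*)^nf\|\,\|g\|\longrightarrow0 .
\]
Hence $P_{\lambda_1}g\in\mathcal H$. Since $(\lambda_0,\lambda_1,\rho)$ is a triangle, we have $\rho\ci\lambda_0\mid\lambda_1$. Therefore $P_{\lambda_0\lambda_1}g=P_{\lambda_1}g$ lies in the range of $P_{\lambda_0}$, and so it equals $P_{\lambda_0}g$. This means that $\rho\ci\lambda_1\mid\lambda_0$. Intersection gives $\rho\ci\lambda_0\lambda_1$, which is impossible because $Z$ is complete in $G$. This proves (ii).

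The query is thus shared by $\mathcal C$ iff $M$ does not halt, and the non-halting machines are not recursively enumerable.
\end{proof}

The theorem also holds for continuous distributions. In (i), replace each state of each variable by a point drawn uniformly from its own interval in a partition of $[0,1]$. This preserves the independence model and gives a strictly positive density on $[0,1]^V$.

\begin{corollary}\label{cor:miss}
From any program that enumerates a criterion sound for positive WTC graphoids, one can compute a query that is shared by all WTC graphoids and that the criterion does not read.
\end{corollary}

\begin{proof}
By Kleene's recursion theorem, we can construct a machine $M$ that computes its own query and halts iff the program lists that query. If $M$ halted, Theorem \ref{thm:main}(i) would contradict soundness. So the query is not listed, and it is shared by Theorem \ref{thm:main}(ii).
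\end{proof}

For instance, consider the criterion that inspects every abstract independence model on $V$ that obeys the WTC properties and agrees with $G$. It is sound and decidable, and it subsumes all reasoning from these properties, including case distinctions. By Corollary \ref{cor:miss}, it too misses a shared dependence. Knowing the concentration graph does not help either.

\begin{corollary}
No effective criterion, given the covariance and concentration graphs of a WTC graphoid, reads exactly the dependencies shared by all the WTC graphoids with these two graphs.
\end{corollary}

\begin{proof}
Add to the graph $G$ of Theorem \ref{thm:main} a node $o$ adjacent to all the others. Call the result $G'$, and let $H$ be the complete graph on $Vo$. As $G'$ is connected, a WTC graphoid faithful to $G'$ has concentration graph $H$, so $(G',H)$ is a legitimate input. If $M$ does not halt, apply (ii) to the marginal on $V$ to get $X\nci Y\mid Z$. If $M$ halts, extend the distribution in (i) by a constant $U_o$. Take its product with the sign distributions of density $1+\frac12\prod_{v\in S}u_v$, for all $S\ni o$ with $|S|\ge2$. The independencies within $V$ are unchanged, and no nontrivial independence involves $o$. So the product is a WTC graphoid with graphs $G'$ and $H$ in which $X\ci Y\mid Z$. A criterion as in the statement would therefore enumerate the non-halting machines.
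\end{proof}

Finally, we show that weak transitivity is the source of the difficulty.

\begin{theorem}\label{thm:comp}
A query $(G,X,Y,Z)$ is shared by all compositional graphoids iff $G$ has an edge $x-y$, with $x\in X$ and $y\in Y$, that is the only path from $x$ to $y$ with inner nodes in $Z$.
\end{theorem}

\begin{proof}
Sufficiency is the base case of the proof of \cite[Theorem 5.1]{Pena}. Indeed, let $S$ be the component of $x$ in the subgraph induced by $xZ$. If $X\ci Y\mid Z$, then $x\ci y\mid S\setminus x$ by the argument for (P1), which does not use weak transitivity. Since $y$ has no neighbor in $S\setminus x$, composition and contraction give $x\ci y$, a contradiction.

Conversely, suppose that there is no such edge. For each edge of $G$ we define a covariance matrix $\Sigma$ with unit diagonal, in which all unspecified entries are zero. If the edge does not join $X$ to $Y$, give it the entry $\delta$. If it joins $x\in X$ to $y\in Y$, choose another path between them, with $m\ge1$ inner nodes in $Z$. Give the edges of this path the entry $\delta$, and put
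\[
\Sigma_{xy}=\Sigma_{xZ}\Sigma_{ZZ}^{-1}\Sigma_{Zy}=\pm\,\delta^{m+1}/\det\Sigma_{ZZ}\neq0 .
\]
For small $\delta>0$, each matrix is positive definite and its Gaussian distribution satisfies $X\ci Y\mid Z$. The product of these distributions and a standard Gaussian one is a regular Gaussian distribution with vector-valued nodes. It is therefore a compositional graphoid. Its covariance graph is $G$, and it satisfies $X\ci Y\mid Z$.
\end{proof}

\section{Discussion}\label{sec:disc}

The independencies shared by the WTC graphoids with a given covariance graph are described by a simple separation test \cite[Section 4]{Pena}. We have shown that the shared dependencies cannot even be enumerated. Every sound effective criterion can be strengthened, as Theorem \ref{thm:prune} strengthens the single path criterion, but none is strictly complete. A completeness theorem for such a criterion must therefore be relative to a derivation system, as Pe\~na's is, or restrict the queries, or change the class of distributions.

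Our reduction needs sample spaces of unbounded size. If the finite sample spaces are prescribed, or if the distribution is regular Gaussian with scalar variables, then the existence of a counterexample is a first-order sentence over the reals and hence is decidable \cite{Tar}. It follows that positive counterexamples can be searched for systematically. So the queries shared by the positive WTC graphoids form a $\Pi^0_1$-complete set, and the size of the smallest positive counterexample has no computable bound. The sets $X$ and $Y$ in our queries grow with the machine, and we have not determined whether undecidability persists when one of them has bounded size. Nor have we treated the dual problem, in which only the concentration graph is given.

\begin{thebibliography}{99}
\bibitem{BR} M. Banerjee and T. Richardson. On a dualization of graphical Gaussian models: a correction note. \emph{Scand. J. Statist.} 30 (2003), 817--820.
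\bibitem{Bar} F. Barioli, W. Barrett, S. M. Fallat, H. T. Hall, L. Hogben, B. Shader, P. van den Driessche and H. van der Holst. Zero forcing parameters and minimum rank problems. arXiv:1003.2028, 2010.
\bibitem{Boe} T. Boege. Incidence geometry in the projective plane via almost-principal minors of symmetric matrices. arXiv:2103.02589, 2021.
\bibitem{BKKR} T. Boege, T. Kahle, A. Kretschmer and F. R\"ottger. The geometry of Gaussian double Markovian distributions. arXiv:2107.00134, 2021.
\bibitem{Bou} R. R. Bouckaert. \emph{Bayesian Belief Networks: From Construction to Inference}. PhD thesis, University of Utrecht, 1995.
\bibitem{DHHM} M. Drton, L. Henckel, B. Hollering and P. Misra. Faithlessness in Gaussian graphical models. arXiv:2404.05306, 2024.
\bibitem{Hal} I. Halperin. The product of projection operators. \emph{Acta Sci. Math. (Szeged)} 23 (1962), 96--99.
\bibitem{Kau} G. Kauermann. On a dualization of graphical Gaussian models. \emph{Scand. J. Statist.} 23 (1996), 105--116.
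\bibitem{KY} L. K\"uhne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.
\bibitem{Lau} S. L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.
\bibitem{Li22} C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461, 2022.
\bibitem{Li24} C. T. Li. A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107, 2024.
\bibitem{Ner} A. Nerode. Linear automaton transformations. \emph{Proc. Amer. Math. Soc.} 9 (1958), 541--544.
\bibitem{Pena} J. M. Pe\~na. Reading dependencies from covariance graphs. arXiv:1010.4504, 2010.
\bibitem{PNBT} J. M. Pe\~na, R. Nilsson, J. Bj\"orkegren and J. Tegn\'er. An algorithm for reading dependencies from the minimal undirected independence map of a graphoid that satisfies weak transitivity. \emph{J. Mach. Learn. Res.} 10 (2009), 1071--1094.
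\bibitem{Post} E. L. Post. Recursive unsolvability of a problem of Thue. \emph{J. Symbolic Logic} 12 (1947), 1--11.
\bibitem{Stu} M. Studen\'y. Conditional independence relations have no finite complete characterization. In \emph{Transactions of the 11th Prague Conference}, vol.~B, Kluwer, 1992, 377--396.
\bibitem{Tar} A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{Bag} Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918, 2026.
\end{thebibliography}

\end{document}
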